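# Which Algorithms with Gradient Memory Attain Global Minima: A Characterization Based on Large Deviations of Functional SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which optimizers with a fading memory of past gradients find global minima once Langevin noise is added. We treat all real-analytic descent rules, a class containing momentum, RMSProp and Adam. The low-temperature stationary law concentrates on the global minimizers of every loss if and only if the component of the update along the current gradient is exactly that of gradient descent with a constant learning rate. The orthogonal component is unrestricted. Under this condition, the stationary law has the large deviations of a Gibbs measure, with no assumption on the critical points. Every other rule misses the minimum of some loss by a fixed fraction of its range. In particular, the global convergence stated by Suzuki for an Adam-type algorithm fails for all hyperparameters, and a projection of the update restores it.

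## 1 Introduction

Guarantees of global convergence for the Langevin algorithm
$$x_{k+1}=x_k-\eta\nabla F(x_k)+\sqrt{2\eta/\beta}\,\epsilon_k$$
combine two facts [16]. The continuous-time limit is ergodic, and its stationary law $e^{-\beta F}/Z$ concentrates on the global minimizers of $F$ as $\beta\to\infty$.

Practical optimizers such as Adam [10] replace the current gradient by a function of all past gradients. Suzuki [18] writes an Adam-type algorithm with Langevin noise as a functional stochastic differential equation (SDE) and studies its ergodicity on the space of trajectories. That paper concludes that the algorithm attains global minima, and proposes the same method for other optimizers. In this formulation an optimizer is a functional $\Phi$ of the gradient history, so one can ask:

> For which functionals $\Phi$ does the stationary law concentrate on the global minimizers of every loss?

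Several works bear on this question. The closest is by Gadat, Panloup and Pellegrini [7]. For the momentum rule they prove a large deviation principle (LDP) for the stationary law, and they obtain concentration at the global minimum in dimension one under additional conditions on the loss. Rensmeyer and Niggemann [17] show that the Adam-type sampler of [9] has a non-Gibbs stationary density, in dimension one and in a limit where the memory disappears.

Without memory, drifts preserving the Gibbs measure are described in [8, 12]. Freidlin and Wentzell [6, Chapters 4 and 6] show that a drift orthogonal to the gradient leaves the quasi-potential unchanged, and they compute the stationary LDP when there are finitely many critical components. See [1, 15] for extensions. With infinite delay, Liu and Tang [11] prove a stationary LDP under a contractivity condition, which excludes multiple wells.

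These results concern particular rules, memoryless drifts or a single equilibrium, and they give no necessary condition on a general $\Phi$. The difficulty is that a rule may differ from gradient descent only on special histories. For example, for $d=2$ the rule
$$\Phi(g)=\bigl\{1+\det\bigl(g(0)-g(-1),\,g(0)-g(-2)\bigr)^2\bigr\}\,g(0)$$
equals gradient descent whenever the history $g$ lies on an affine line. To defeat it, one needs a loss for which all inexpensive escape routes produce histories of another kind.

In this paper we answer the question for all analytic descent rules in all dimensions. The answer is the identity $\langle\Phi(g),g(0)\rangle=\kappa|g(0)|^2$. Thus memory may steer the algorithm along the level sets of the loss, but it may not affect the speed at which they are crossed.

Section 2 states the result, Section 3 reduces it to three propositions, and Section 4 lists what remains open. The proofs are in the appendices.

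## 2 Main Result

Let $\mathcal B$ be the space of bounded continuous functions $g:(-\infty,0]\to\mathbb R^d$. Fix $r>0$ and put $\|g\|_r=\sup_{s\le0}e^{rs}|g(s)|$. We write $f_t(s)=f(t+s)$ for $s\le0$, and we identify a vector with the corresponding constant history.

As in [18], the regularizer $R$ acts only where the loss $F$ is flat.

**Assumption 2.1.** $F\in C_c^\infty(\mathbb R^d)$. The function $R\in C^\infty(\mathbb R^d)$ has a bounded Hessian, satisfies $\min R=0$, and vanishes on the support of $F$. Moreover, $\langle\nabla R(x),x\rangle\ge m|x|^2-m'$ for some $m,m'>0$.

The minimizers of $\kappa F+R$ are then the same for all $\kappa>0$. On them $F=\min F$ and $R=0$.

**Assumption 2.2.** The rule $\Phi:\mathcal B\to\mathbb R^d$ has the following properties.

1. (Fading memory.) For each $A$, it is Lipschitz with respect to $\|\cdot\|_r$ on $\{\|g\|_\infty\le A\}$.
2. (Descent.) $\langle\Phi(p),p\rangle>0$ for every constant history $p\neq0$.
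3. (Analyticity.) For each $A$ there is $a>0$ such that $\Phi$ has a holomorphic extension to $\{g+ig':\|g\|_\infty<A,\ \|g'\|_\infty<a\}$ which is Lipschitz with respect to $\|\cdot\|_r$.

The first property is a Lipschitz form of the notion in [3]. The first two imply $\Phi(0)=0$.

**Remark 2.3.** For $c_1,c_2>r$ and $\varepsilon>0$, let
$$\mathsf m(g)=c_1\int_{-\infty}^0e^{c_1s}g(s)\,ds,\qquad \mathsf v(g)=c_2\int_{-\infty}^0e^{c_2s}\sum_i g_i(s)^2\,ds .$$
Momentum is $\Phi=\mathsf m$, RMSProp is $\Phi=g(0)/\sqrt{\varepsilon+\mathsf v}$, and the Adam-type rule of [18] is $\Phi=\mathsf m/\sqrt{\varepsilon+\mathsf v}$. These rules and their coordinate-wise versions satisfy Assumption 2.2, because $\operatorname{Re}\mathsf v(g+ig')\ge-\|g'\|_\infty^2$.

We study the functional SDE
$$dX(t)=-\Phi(\nabla F\circ X_t)\,dt-\nabla R(X(t))\,dt+\sqrt{2/\beta}\,dW(t).\tag{2.1}$$
A *stationary solution* is a stationary process $(X(t))_{t\in\mathbb R}$ satisfying (2.1), where the increments of $W$ after each time $s$ are independent of $X_s$. One exists by Lemma A.1. We denote by $\mu_\beta$ the law of $X(0)$ under an arbitrary stationary solution.

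**Definition 2.4.** The rule $\Phi$ *attains global minima* if $\int F\,d\mu_\beta\to\min F$ as $\beta\to\infty$, for every pair $(F,R)$ satisfying Assumption 2.1 and every choice of the $\mu_\beta$.

**Theorem 2.5.** *Let $d\ge1$. Under Assumption 2.2, the following are equivalent.*

*(i) $\Phi$ attains global minima.*

*(ii) There is $\kappa>0$ such that*
$$\langle\Phi(g),g(0)\rangle=\kappa|g(0)|^2\qquad\text{for all }g\in\mathcal B.\tag{2.2}$$

*(iii) There is $\kappa>0$ such that, for every pair $(F,R)$, the laws $\mu_\beta$ satisfy the LDP with speed $\beta$ and rate function $U-\min U$, where $U=\kappa F+R$.*

*Moreover, if (ii) fails, there are $c,C>0$ with the following property. For every $D\ge C$ there is a smooth $F$ with range $[-D,0]$, support in $\{|x|\le CD\}$ and $\|\nabla F\|_\infty+\|\nabla^2F\|_\infty\le C$, such that*
$$\mu_\beta\bigl(F\le\min F+cD\bigr)\le e^{-c\beta D}\tag{2.3}$$
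*for every $R$ as in Assumption 2.1 that vanishes on $\{|x|\le CD\}$, and all sufficiently large $\beta$.*

Statement (i) only locates the limit of $\mu_\beta$, yet it forces the whole Gibbs rate function. No divergence condition is imposed on the part of $\Phi$ orthogonal to the gradient.

**Corollary 2.6.** *Let $\Phi$ satisfy Assumption 2.2.*

1. *If $\Phi$ acts coordinate-wise, in particular if $d=1$, it attains global minima only when $\Phi(g)=\kappa g(0)$.*
2. *No rule in Remark 2.3 attains global minima, for any $c_1,c_2,\varepsilon$ and $d$.*
3. *For all $\kappa,\varepsilon>0$, the following projected rule attains global minima:*
$$\Phi^\perp(g)=\kappa g(0)+\frac{|g(0)|^2\Phi(g)-\langle\Phi(g),g(0)\rangle\,g(0)}{\varepsilon+|g(0)|^2}.$$

**Remark 2.7.** The theorem also describes the discretized algorithm. Let the maps $\Phi^{(\eta)}$ be bounded on bounded sets, uniformly in $\eta$. Suppose that $\Phi^{(\eta_n)}(g_n)\to\Phi(g)$ whenever $\eta_n\to0$ and $g_n\to g$ boundedly and locally uniformly. The geometric sums used in [18] have these properties.

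Let $X^{(\eta)}$ solve (2.1) from a constant history, with $\Phi^{(\eta)}$ in place of $\Phi$ and the drift frozen at time $\lfloor t/\eta\rfloor\eta$. By Lemma A.1,
$$\lim_{\beta\to\infty}\limsup_{\eta\to0}\limsup_{T\to\infty}\frac1T\int_0^TE[F(X^{(\eta)}(t))]\,dt=\min F$$
holds for all pairs $(F,R)$ if and only if (2.2) holds.

Taking the loss in [18] to be $F$ at every data point, we see that Theorem 2.4 and Proposition 3.3 of [18] cannot hold as stated. Appendix D.4 there uses that the difference between the Adam drift and a rescaled current gradient tends to zero in mean square. Ergodicity gives only convergence to a stationary value.

**Remark 2.8.** Analyticity cannot be replaced by smoothness. Let $d=1$, and let $\zeta\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and be positive elsewhere. Then
$$\Phi(g)=\{1+\zeta(-g(0)\mathsf m(g))\}\,g(0)$$
satisfies (i) and (iii), but not (ii). On the other hand, (2.3) still holds for Adam with $\varepsilon$ outside the square root, which is not analytic. Both claims are proved in Appendix D.3.

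## 3 Proof Strategy of Theorem 2.5

First suppose that (2.2) holds. Let $U=\kappa F+R$ and $\mathcal K=\{\nabla U=0\}$. Let $K(y)$ be the connected component of $\{U\le U(y)\}$ containing $y$. These sets are compact, and $K(y)$ meets $\mathcal K$. Following the approach of Puhalskii [15], we identify all subsequential rate functions.

**Proposition 3.1.** *Assume (2.2). Suppose that $\mu_\beta$ satisfies an LDP with good rate function $J$ along a sequence $\beta\to\infty$, and let $V=J-U$. Then $V$ is finite and continuous, $V(\mathcal K)$ has Lebesgue measure zero, and*
$$\min_{\mathcal K\cap K(y)}V\le V(y)\le\max_{\mathcal K\cap K(y)}V,\qquad y\in\mathbb R^d.\tag{3.1}$$

The proof is in Appendix B. A connectedness argument then shows that $V$ is constant.

For the converse, we build two wells whose walls have different costs per unit height. Given $A$ and a landscape $G:\mathbb R^d\to\mathbb R$, a *motion in $G$* on $[0,T]$ is a pair $(x,g)$ such that:

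- $x\in H^1([0,T];\mathbb R^d)$;
- $g:(-\infty,T]\to\mathbb R^d$ is continuous and $|g|\le A$;
- $g(t)=\nabla G(x(t))$ for $0\le t\le T$.

The past of $g$ is otherwise arbitrary. The action and the height gain of a motion are
$$I=\frac14\int_0^T|\dot x(t)+\Phi(g_t)|^2dt,\qquad [G]=G(x(T))-G(x(0)).$$
Appendix C defines constants $\kappa_0>0$ and $A\ge2$, depending only on $\Phi$, for which the following two statements hold.

**Proposition 3.2 (Ramp).** *For every $\kappa_1>\kappa_0$ there is a smooth $G_1$ with bounded Hessian such that $|\nabla G_1|\le A$, $\min G_1=0$ and $G_1(x)\ge c|x|-C$. There is also a curve $x:[0,\infty)\to\mathbb R^d$ of bounded speed with $\frac d{dt}G_1(x(t))\ge c>0$, such that every motion following this curve on an interval $[0,T]$ satisfies*
$$I\le\kappa_1[G_1]+C.$$

**Proposition 3.3 (Trap).** *Suppose that (ii) fails. There is a smooth $G_2$ with bounded Hessian such that $|\nabla G_2|\le2$ and $G_2(x)=|x|+O(1)$. There are also $\kappa_2>\kappa_0$ and $T,M>0$ such that every motion in $G_2$ on $[0,T]$ with $|x(0)|\ge M$ satisfies*
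$$I\ge\kappa_2[G_2]+1.$$

The trap is a cone covered with small bumps. They are arranged so that every inexpensive path meets a gradient history on which the rule resists climbing.

Now take $\kappa_1<\kappa_2$ and $\theta\in(\kappa_1/\kappa_2,1)$. Place a ramp of depth $D$ beside a trap of depth $\theta D$. Leaving the first costs about $\kappa_1D$ or less, while leaving the second costs about $\theta\kappa_2D$ or more. Appendix D deduces (2.3) from this comparison.

## 4 Future Works

Theorem 2.5 is asymptotic in $\beta$. We have not proved a rate such as $O(\beta^{-1}\log\beta)$ for the rules satisfying (2.2), nor a bound on their mixing time.

The example in Remark 2.8 uses the fact that an uphill path on the line cannot produce every gradient history. We do not know whether analyticity can be dropped when $d\ge3$.

Finally, as in [18], the rule receives exact gradients and the noise is added to the position. Noise entering through the memory, as in [14], leads to a different classification problem.

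## A Results on Small Noise Functional SDEs

Throughout the appendices, $\beta\ge1$. The constants $c,C>0$ may change from line to line, but they never depend on $\beta$ or on initial histories.

For continuous $\xi:(-\infty,0]\to\mathbb R^d$, let $b(\xi)=-\Phi(\nabla F\circ\xi)-\nabla R(\xi(0))$. Since $\nabla F$ is bounded and Lipschitz,
$$|b(\xi)-b(\xi')|\le C\|\xi-\xi'\|_r,\qquad\text{and}\qquad |b(\xi)-b(\xi')|\le Ce^{-rt}\ \text{ if }\xi=\xi'\text{ on }[-t,0].\tag{A.1}$$
Hence (2.1) has a unique solution from every continuous history, and $X_t$ is Markov.

**Lemma A.1.** *Fix $\beta$. Let $\eta_n\to0$ and $T_n\to\infty$, where $\eta_n=0$ is allowed and means equation (2.1) itself. Let $\tau_n$ be uniform on $[0,T_n]$ and independent of $W$. Then the laws of $X^{(\eta_n)}(\tau_n+\cdot)$ are tight in $C(\mathbb R;\mathbb R^d)$, and every limit point is a stationary solution.*

*Proof.* The drift is $-\nabla R$ plus a bounded term. Dissipativity therefore bounds $E|X^{(\eta)}(t)|^4$ uniformly in $t$ and in small $\eta$. It follows that $E|X^{(\eta)}(t)-X^{(\eta)}(s)|^4\le C|t-s|^2$ for $|t-s|\le1$, and Kolmogorov's criterion gives tightness.

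Limit points are stationary, because the total variation distance between $\tau_n$ and $\tau_n+s$ tends to zero. In a Skorokhod representation, the drifts converge pointwise and locally boundedly. Hence the driving Brownian increments converge too, and they remain independent of the past. ∎

**Lemma A.2.** *Every stationary law satisfies $\int e^{\beta m|x|^2/8}\,d\mu_\beta\le e^{C\beta}$.*

*Proof.* Let $f(x)=e^{\beta m|x|^2/8}$. Since $\langle b(\xi),\xi(0)\rangle\le-\frac m2|\xi(0)|^2+C$, we have
$$\langle b,\nabla f\rangle+\beta^{-1}\Delta f\le\beta\bigl(C-\tfrac{m^2}{16}|x|^2\bigr)f\le-f+e^{C\beta}.$$
By Itô's formula, $E[f(X(t))\mid X_0]\le e^{-t}f(X(0))+e^{C\beta}$. Truncate both sides at level $n$ and take expectations. Then let $t\to\infty$ and $n\to\infty$. ∎

**Lemma A.3.** *Fix $T,S,\delta>0$. For all large $\beta$, the following holds simultaneously for all continuous $x:(-\infty,T]\to\mathbb R^d$ with $\frac14\int_0^T|\dot x-b(x_t)|^2dt\le S$. The solution with $X_0=x_0$ satisfies*
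$$P\Bigl(\sup_{[0,T]}|X-x|<\delta\Bigr)\ge e^{-\beta(S+\delta)}.$$

*Proof.* Let $\Gamma$ be this event, and let $\tilde P$ be the law of $x+\sqrt{2/\beta}\,W$ on $[0,T]$, with past $x_0$. By Girsanov's theorem and (A.1), the relative entropy satisfies $H(\tilde P|P)\le\beta(\sqrt S+C\beta^{-1/2})^2$. Also $\tilde P(\Gamma)\to1$ uniformly in $x$. The entropy inequality $\tilde P(\Gamma)\log(1/P(\Gamma))\le H(\tilde P|P)+\log2$ gives the claim. ∎

**Lemma A.4.** *Let $f$ be $L$-Lipschitz on the space of continuous paths on $[0,T]$ starting at $0$. Suppose that $f(\int_0^\cdot u)\le S+\frac14\int_0^T|u|^2$ for all $u\in L^2$. Then*
$$\beta^{-1}\log E\,e^{\beta f(\sqrt{2/\beta}\,W)}\le S+L\sqrt{2/\beta}\;E\sup_{[0,T]}|W|.$$

*Proof.* For bounded $f$, the Boué–Dupuis formula [2] states that the left side equals
$$\sup_u E\Bigl[f\Bigl(\sqrt{2/\beta}\,W+\int_0^\cdot u\Bigr)-\frac14\int_0^T|u|^2\Bigr],$$
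where $u$ ranges over square-integrable progressively measurable processes. The Lipschitz bound gives the claim. For general $f$, apply this to $(f\vee S)\wedge n$ and let $n\to\infty$. ∎

## B Results on Subsequential Rate Functions

The next lemma replaces any nondegeneracy assumption on $\mathcal K$. Statements of this kind occur in weak KAM theory [5]. The proof follows that of Sard's theorem in [13].

**Lemma B.1.** *Let $\Omega\subset\mathbb R^n$ be open, let $f:\Omega\to\mathbb R^d$ be smooth, and let $V:\Omega\to\mathbb R$. Suppose that each point of $\Omega$ has a neighborhood and a constant $C$ such that $|V(x)-V(y)|\le C\int_\gamma|f|$ for all Lipschitz curves $\gamma$ from $x$ to $y$ in that neighborhood. Then $V(\{f=0\})$ is a null set.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $Z$ be the set where $f$ and all its derivatives of order less than $n$ vanish. Integrating along segments gives $|V(x)-V(y)|\le C|x-y|^{n+1}$, locally uniformly for $x\in Z$. A compact part of $Z$ is covered by $O(\delta^{-n})$ cubes of side $\delta$, so its image has measure $O(\delta)$. Thus $V(Z)$ is null.

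Every other zero of $f$ lies on one of finitely many hypersurfaces $\{\partial^\alpha f_i=0,\ \nabla\partial^\alpha f_i\ne0\}$. Cover these by countably many charts and apply the induction hypothesis in each chart. ∎

**Proof of Proposition 3.1.** If $g(0)=0$, apply (2.2) to $g+\delta e$ with $e\in\mathbb R^d$, divide by $\delta$, and let $\delta\to0$. This gives $\Phi(g)=0$. Consequently $|\Phi(g)|=|\Phi(g)-\Phi(g-g(0))|\le C|g(0)|$ on bounded sets. Since $\nabla F$ and $\nabla R$ are never both nonzero, we obtain
$$|b(\xi)|\le C|\nabla U(\xi(0))|,\qquad\langle b(\xi),\nabla U(\xi(0))\rangle=-|\nabla U(\xi(0))|^2.\tag{B.1}$$

**Step 1. Regularity of $V$.** For a Lipschitz path $\gamma:[0,T]\to\mathbb R^d$ from $x$ to $y$, let $\bar I(\gamma)$ be the supremum of $\frac14\int_0^T|\dot\gamma-b(\gamma_t)|^2$ over all continuous pasts ending at $x$.

When $|X(0)-x|<\delta$, continue the history $X_0$ by the translate $\gamma+X(0)-x$. By (A.1), its action is at most $\bar I(\gamma)+O(\delta)$. Lemma A.3 and stationarity give, for large $\beta$,
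$$\mu_\beta(B(y,2\delta))\ge\mu_\beta(B(x,\delta))\,e^{-\beta(\bar I(\gamma)+O(\delta))}.$$
Letting $\beta\to\infty$ and then $\delta\to0$, we get
$$J(y)\le J(x)+\bar I(\gamma).\tag{B.2}$$

Now traverse an arbitrary curve with speed $|\nabla U|+\delta$. By (B.1), $\bar I\le C\int_\gamma(|\nabla U|+\delta)$. Using both directions and letting $\delta\to0$, we find that $J$ is finite and
$$|V(x)-V(y)|\le C\int_\gamma|\nabla U|.$$
So $V$ is continuous, and $V(\mathcal K)$ is null by Lemma B.1.

**Step 2. The upper bound in (3.1).** Take $\chi\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ on $\{U\le U(y)\}$. Starting from the constant history $z$, solve
$$\dot x=\chi(x)\{b(x_t)+2\nabla U(x)\}\tag{B.3}$$
up to time $n^2$. The map $z\mapsto x(n^2)-z$ is continuous and bounded. By Brouwer's fixed point theorem, we can choose $z$ so that $x(n^2)=y$.

By (B.1), $\frac d{dt}U(x)=\chi|\nabla U|^2\ge0$. Hence this path stays in $K(y)$, where $\chi=1$. Its action on $[s,n^2]$ is
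$$\int_s^{n^2}|\nabla U|^2dt=U(y)-U(x(s))\le C.$$
Choose an integer $0\le j<n$ with $\int_{jn}^{(j+1)n}|\nabla U|^2\le C/n$. Then choose $s\in[jn,jn+1]$ with $|\nabla U(x(s))|^2\le C/n$.

Changing the past before time $s$ changes the drift by at most $C|\nabla U|$ up to time $(j+1)n$, by (B.1). Afterwards it changes the drift by at most $Ce^{-r(t-s)}$, by (A.1). The change therefore has $L^2$ norm $O(n^{-1/2})$. Applying (B.2) to $x|_{[s,n^2]}$ gives
$$V(y)\le V(x(s))+O(n^{-1/2}).$$
As $n\to\infty$, all limit points of $x(s)$ lie in $\mathcal K\cap K(y)$. This proves the upper bound.

**Step 3. The lower bound in (3.1).** We may assume $\nabla U(y)\ne0$. Let $0<\delta<|\nabla U(y)|$ and $h=U(y)+\delta$. Let $O_\delta$ be the component of $\{U<h\}$ containing $y$.

Take a smooth nonincreasing function $\chi$ that is positive exactly on $(-\infty,h)$. Put
$$\vartheta(u)=e^{-Nu}\chi(u),\qquad N=\delta^{-2}(1+\|\Delta U\|_\infty),\qquad \varphi=-\mathbf 1_{O_\delta}\int_U^he^{\beta u}\vartheta(u)\,du.$$
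Then $\varphi\in C_c^\infty$, so stationarity gives $E[\langle b,\nabla\varphi\rangle+\beta^{-1}\Delta\varphi]=0$. Using $\langle b,\nabla U\rangle\le-|\nabla U|^2$ and $\vartheta'\le-N\vartheta$, we obtain
$$0\le\int_{O_\delta}e^{\beta U}\,\vartheta(U)\,\bigl(\Delta U-N|\nabla U|^2\bigr)\,d\mu_\beta.$$
By the choice of $N$,
$$\int_{O_\delta\cap\{|\nabla U|>\delta\}}e^{\beta U}\vartheta(U)\,d\mu_\beta\le\|\Delta U\|_\infty\int_{O_\delta\cap\{|\nabla U|\le\delta\}}e^{\beta U}\vartheta(U)\,d\mu_\beta.$$
Apply the LDP lower bound near $y$ on the left, and the upper bound on the right. This yields
$$V(y)\ge\min\{V(x):x\in\overline{O_\delta},\ |\nabla U(x)|\le\delta\}.$$
As $\delta\downarrow0$, the compact connected sets $\overline{O_\delta}$ decrease to a connected subset of $\{U\le U(y)\}$ containing $y$. That subset lies in $K(y)$, which proves the lower bound. ∎

## C Results on Ramps and Traps

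### C.1 The constant $\kappa_0$

For a unit vector $p$, a *$p$-cycle* is a continuous periodic function $g:\mathbb R\to\mathbb R^d$ with $|g-p|\le\rho$. Writing $\oint$ for the integral over a period, define
$$k(g)=\frac{\oint\langle\Phi(g_t),g(t)\rangle\,dt}{\oint|g(t)|^2\,dt},\qquad v_g(t)=2k(g)g(t)-\Phi(g_t).$$
Let $\underline k=\min_{|p|=1}\langle\Phi(p),p\rangle>0$. The quantities $k(g)$, $\langle v_g,p\rangle$ and $\langle v_g,g\rangle$ all equal $\langle\Phi(p),p\rangle+O(\rho)$, uniformly in $p$ and $g$. Fix $\rho\in(0,\frac12]$ so that they are all at least $\underline k/2$. Set
$$\kappa_0=\inf\{k(g):|p|=1,\ g\text{ is a }p\text{-cycle}\},\qquad q(g)=\langle\Phi(g),g(0)\rangle-\kappa_0|g(0)|^2.$$
Then $\kappa_0>0$, and $\oint q(g_t)\,dt\ge0$ for every cycle. If (ii) fails, then $q\not\equiv0$.

### C.2 Proof of Proposition 3.2

By mollification, there is a smooth $p$-cycle $g$ with $k(g)<\kappa_1$. We have
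$$\tfrac14\oint|v_g+\Phi(g_t)|^2=k(g)^2\oint|g|^2=k(g)\oint\langle g,v_g\rangle.$$
A sufficiently close smooth approximation $v$ of $v_g$, with the same period, therefore satisfies
$$\tfrac14\oint|v+\Phi(g_t)|^2\le\kappa_1\oint\langle g,v\rangle,\qquad\langle v,p\rangle\ge\underline k/4,\qquad\langle v,g\rangle\ge\underline k/4.\tag{C.1}$$

The curve $x(t)=\int_0^tv$ is a graph $sp+\gamma(s)$ with $\gamma(s)\perp p$. Let $\tilde g(s)$ denote $g$ as a function of $s$, and put $f(s)=\int_0^s\langle\tilde g,p+\gamma'\rangle$. The functions $\tilde g,\gamma',f'$ are smooth and periodic, and $f'>0$. They are bounded by constants depending only on $\Phi$.

Take a smooth $\omega$ with $|\omega'|\le1$ and $\omega(u)=|u|$ for $|u|\ge1$. Take a fixed cutoff $\chi$, supported in the unit ball and equal to $1$ near $0$. Choose $\delta>0$ with $\delta\|\tilde g'\|_\infty\le1$. For $y\perp p$ and $z=y-\gamma(s)$, define
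$$G_1(sp+y)=\omega(f(s))+\sqrt{1+|z|^2}+\chi(z/\delta)\langle\tilde g(s),z\rangle+\text{const},$$
with the constant chosen so that $\min G_1=0$.

The Hessian of $G_1$ is bounded, and $G_1\ge c|x|-C$. By the choice of $\delta$, $|\nabla G_1|$ is bounded by a constant $A\ge2$ that depends only on $\Phi$, and not on $\kappa_1$. This defines $A$.

At points of the curve where $f\ge1$,
$$dG_1=f'\,ds+\langle\tilde g,\,dy-\gamma'ds\rangle=\langle\tilde g,\,p\,ds+dy\rangle,$$
so $\nabla G_1(x(t))=g(t)$. Start the curve at such a point. With the periodic past, (C.1) gives $I\le\kappa_1[G_1]+C$. Any other past bounded by $A$ changes the integrand of $I$ by $O(e^{-rt})$. ∎

### C.3 Rough slopes

For a motion, put $w=\dot x+\Phi(g_t)-2\kappa_0g$. Direct computation gives
$$[G]=\int_0^T\bigl(\kappa_0|g|^2-q(g_t)+\langle g,w\rangle\bigr)dt,\qquad I-\kappa_0[G]=\int_0^T\bigl(\tfrac14|w|^2+\kappa_0\,q(g_t)\bigr)dt.\tag{C.2}$$
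To build the trap, we must force $\int q$ to be large whenever $w$ is small. The first lemma is the usual passage from cycles to arbitrary inputs for dissipative systems; compare [19].

**Lemma C.1.** *There is $C_0$ such that $\int_0^Tq(g_t)\,dt\ge-C_0$ whenever $g$ is continuous, $|g|\le A$ on $(-\infty,T]$, and $|g-p|\le\rho$ on $[0,T]$ for some unit vector $p$.*

*Proof.* Join $g(T)$ linearly to $g(0)$ during $[T,T+1]$, and repeat periodically to obtain a $p$-cycle $\tilde g$. Then $\int_0^{T+1}q(\tilde g_t)\,dt\ge0$. The last unit of time contributes $O(1)$, and $|q(g_t)-q(\tilde g_t)|\le Ce^{-rt}$ on $[0,T]$. ∎

**Lemma C.2.** *Suppose that $q\not\equiv0$, and let $|p|=1$. There is a smooth $\psi_p$, bounded together with its derivatives and with $|\nabla\psi_p|\le\rho/4$, for which the following holds. There are $c,C>0$ such that, for all $T$, every motion in $\langle p,\cdot\rangle+\psi_p$ with $w=0$ satisfies*
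$$\int_0^Tq(g_t)\,dt\ge cT-C.$$

*Proof.* Constants are cycles, so $q(p)\ge0$. If $q(p)>0$, take $\psi_p=0$. Assume from now on that $q(p)=0$. Then $v=2\kappa_0p-\Phi(p)$ satisfies $\langle v,p\rangle=\kappa_0>0$. For $h\in C_c(\mathbb R;\mathbb R^d)$, define
$$Q(h)=\int_{\mathbb R}q(p+h_t)\,dt.$$
The integral converges by fading memory.

**Step 1. $Q\ge0$ near $0$, and $Q\not\equiv0$.** If $\|h\|_\infty\le\rho$, repeating $p+h$ with a long period gives a cycle. The integral of $q$ over one period is nonnegative, and it tends to $Q(h)$ as the period grows. So $Q(h)\ge0$.

Suppose that $Q\equiv0$. Let $g:\mathbb R\to\mathbb R^d$ be continuous and equal to $p$ near $-\infty$. Consider the signal that:

- follows $g$ until time $t$;
- moves linearly to $0$ in time $\delta$;
- stays at $0$ for time $\tau$;
- moves linearly to $p$ in unit time, and stays there.

Since $q$ vanishes whenever the current value of the signal is $0$, the identity $Q\equiv0$ gives
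$$0=\int_{-\infty}^tq(g_s)\,ds+O(\delta)+Q_{\rm ret}+O(e^{-r\tau}).$$
Here $Q_{\rm ret}$ is the contribution of the last stage computed with zero past, so it does not depend on $t$. Let $\delta\to0$ and $\tau\to\infty$, and then differentiate in $t$. We obtain $q(g_t)=0$. Every element of $\mathcal B$ is a bounded $\|\cdot\|_r$-limit of such histories $g_t$. Hence $q\equiv0$, a contradiction.

**Step 2. The leading Taylor coefficient.** Extend $q$ holomorphically, using the bilinear extension of the inner product. By Assumption 2.2(3), $z\mapsto Q(zh)$ is holomorphic near the real axis. Write $Q(zh)=\sum_{n\ge1}z^nQ_n(h)$ near $0$. By Step 1 and the identity theorem, there is a least $N$ with $Q_N\not\equiv0$. This $Q_N$ is nonnegative, shift invariant and homogeneous of degree $N$.

For small complex $h,h'$ supported in $[0,\ell]$, and for $\tau>\ell$, the Lipschitz bound on the extension gives
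$$|Q(h)-Q(h')|\le C_\ell\|h-h'\|_\infty,\qquad|Q(h+h'(\cdot-\tau))-Q(h)-Q(h')|\le C_\ell e^{-r\tau}.$$
By Cauchy's formula, $Q_N$ satisfies both estimates on every bounded set of such functions. Cauchy's formula also gives
$$|Q(h)-Q_N(h)|\le C_\ell\|h\|_\infty^{N+1}\tag{C.3}$$
for small $h$ supported in $[0,\ell]$.

**Step 3. A layer that no line in direction $v$ can cross for free.** Choose a smooth $h$ with $Q_N(h)>0$. Replacing $h$ by $h-h(\cdot-\tau)$ with $\tau$ large preserves this inequality and gives $\int h=0$. After a shift, $h$ is supported in $(0,\infty)$.

Use coordinates $x=sv+y$ with $y\perp p$. For a function $\psi$, write $h^y[\psi](s)=\nabla\psi(sv+y)$. With a cutoff $\chi$ equal to $1$ near $0$, set
$$\psi_1(sv+y)=\chi(y)\Bigl(\int_0^s\langle h(u),v\rangle\,du+\langle h(s),y\rangle\Bigr).$$
Periodize $\psi_1$ over a lattice of $p^\perp$ so coarse that the copies are disjoint. Then $\psi_1$ has bounded support in $s$, and $h^0[\psi_1]=h$.

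The function $y\mapsto Q_N(h^y[\psi_1])$ is continuous, periodic, nonnegative, and positive at $0$. So the sum of finitely many of its translates, by vectors $y_i$, is bounded below by a positive constant. Let
$$\psi_2(x)=\sum_i\psi_1(x-y_i-\tau_iv),$$
choosing the $\tau_i\ge0$ successively large. By the asymptotic additivity in Step 2,
$$Q_N(h^y[\psi_2])\ge c_*>0\qquad\text{for all }y\perp p.\tag{C.4}$$
Fix $\ell$ such that $\psi_2$ is supported in $\{0<s<\ell\}$.

**Step 4. Repeating the layer.** For small $a>0$, put
$$\psi_p(x)=a\sum_{j\in\mathbb Z}\psi_2(x-jv/a).$$
Consider a motion with $w=0$. In this step, implied constants do not depend on $a$ or on the motion. After a time $t(a)$ we have $\|g_t-p\|_r=O(a)$, and hence $\dot x=v+O(a)$.

Let $t_j\ge t(a)$ be the successive times at which $s=j/a$, and let $y_j$ be the corresponding values of $y$. Then $\frac3{4a}\le t_{j+1}-t_j\le\frac2a$. For each $j$ after the first, define $h(t)=g(t_j+t)-p$ on $[0,2\ell]$, and $h=0$ elsewhere. This function is continuous, and
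$$\|h-a\,h^{y_j}[\psi_2]\|_\infty=O(a^2).$$
Moreover, $g(t_j+\cdot)=p+h$ on $[-\frac1{2a},\,t_{j+1}-t_j]$. Fading memory, (C.3) and (C.4) give
$$\int_{t_j}^{t_{j+1}}q(g_t)\,dt=Q(h)+O(e^{-r/(2a)})\ge c_*a^N-O(a^{N+1}).$$
Fix $a$ so small that the right side is positive and $|\nabla\psi_p|\le\rho/4$. Summing over $j$ proves the lemma. ∎

**Lemma C.3.** *In the setting of Lemma C.2, there are $T_p,\delta_p>0$ with the following property. Let $x\in H^1([0,T_p];\mathbb R^d)$, and let $g$ be continuous with $|g|\le A$. If*
$$\sup_{[0,T_p]}|g-p-\nabla\psi_p(x)|\le\delta_p\qquad\text{and}\qquad\int_0^{T_p}|w|^2\le\delta_p^2,$$
*then $\int_0^{T_p}q(g_t)\,dt\ge C_0+1$.*

*Proof.* Choose $T_p$ so that the bound in Lemma C.2 is at least $C_0+2$. Add the constant $p+\nabla\psi_p(x(0))-g(0)$ to the history $g_0$, and project its values onto the ball of radius $A$. Let $(\bar x,\bar g)$ be the motion with $w=0$ that starts at $x(0)$ with this past. Gronwall's inequality gives $\sup_{(-\infty,T_p]}|g-\bar g|\le C\delta_p$, uniformly in $(x,g)$. For small $\delta_p$, the two integrals of $q$ differ by at most $1$. ∎

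### C.4 Proof of Proposition 3.3

Cover the unit sphere by finitely many balls $B(p_j,\delta_{p_j}/2)$, indexed by $j\in\mathbb Z/\nu\mathbb Z$. Let $\delta=\min\{1,\min_j\delta_{p_j}\}$ and $T_0=\max_jT_{p_j}$. Take $\chi\in C_c^\infty((0,1);[0,1])$ equal to $1$ on $[\frac14,\frac34]$, and define
$$G_2(x)=\sqrt{1+|x|^2}+\sum_{n\ge0}\chi(|x|/\Lambda-n)\,\psi_{p_{n\bmod\nu}}(x).$$
Choose the shell width $\Lambda$ so large that two conditions hold:

- The sum has gradient at most $\rho/2$.
- A motion with $\int|w|^2\le1$ travels less than $\Lambda/4$ in time $T_0$.

The second condition can be met because $|\dot x|\le|w|+C$. The function $G_2$ has the stated bounds.

Call a time interval *costly* if the integral of $q(g_t)$ over it is at least $C_0+1$.

**Step 1. Small $w$ forces a costly interval.** We show that there is $T_1$ such that every motion on $[0,T_1]$ with $\int|w|^2\le\delta^2$ and $|x(0)|$ large has a costly subinterval. Write $T_1=T'+T_0$ and $p=x(0)/|x(0)|$. Choose $j$ with $|p-p_j|<\delta_{p_j}/2$. For fixed $T'$ the path has bounded length, so $x(t)/\sqrt{1+|x(t)|^2}$ stays arbitrarily close to $p$ when $|x(0)|$ is large.

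Suppose that $|x(t)|$ covers an interval of length $\nu\Lambda$ during $[0,T']$. Then the path meets the middle sphere of a shell with $n\equiv j$. For the next $T_{p_j}$ units of time it stays where the cutoff equals $1$. This time interval is costly by Lemma C.3.

Otherwise, the height gain on $[0,T']$ is at most $\nu\Lambda+C$. Since $\frac12\le|g|\le2$ there, the first identity in (C.2) gives
$$\int_0^{T'}q(g_t)\,dt\ge\tfrac14\kappa_0T'-2\sqrt{T'}-\nu\Lambda-C.$$
So $[0,T']$ is costly, provided $T'$ was chosen large.

**Step 2. Adding up the costs.** Choose an integer $n$ with $n\min\{\delta^2/4,\kappa_0\}\ge\kappa_0C_0+2$, and let $T=nT_1$. Every motion on $[0,T]$ satisfies
$$\max_{t\le T}|G_2(x(t))-G_2(x(0))|\le2\int_0^T|\dot x|\le4\sqrt{IT}+CT.\tag{C.5}$$
Hence there is $I_0$ such that $I\ge I_0$ implies $I\ge2\kappa_0|[G_2]|+1$.

If $I\le I_0$, the path has length at most a constant $C_1$. For $|x(0)|\ge M$ with $M$ large, Step 1 then applies to each of the $n$ consecutive windows of length $T_1$. Also $|g-p|\le\rho$ on all of $[0,T]$.

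Let $n_1$ be the number of windows that contain a costly interval, and select one such interval in each. Their complement consists of at most $n_1+1$ intervals. By Lemma C.1,
$$\int_0^Tq(g_t)\,dt\ge n_1(C_0+1)-(n_1+1)C_0=n_1-C_0.$$
Each remaining window has $\int|w|^2>\delta^2$. The second identity in (C.2) now gives
$$I-\kappa_0[G_2]\ge(n-n_1)\delta^2/4+\kappa_0(n_1-C_0)\ge2.$$
Since $|[G_2]|\le2C_1$ in this case, any $\kappa_2\in(\kappa_0,2\kappa_0]$ with $2C_1(\kappa_2-\kappa_0)\le1$ works in both cases. ∎

## D Proofs of Results in Main Section

### D.1 Proof of (ii) ⇒ (iii) ⇒ (i) in Theorem 2.5

By Lemma A.2, the laws $\mu_\beta$ are exponentially tight. Every exponentially tight sequence of laws on $\mathbb R^d$ has a subsequence satisfying an LDP with a good rate function $J$ [4, Lemma 4.1.23]. Since $\inf J=0$, it suffices to show that $V=J-U$ is constant for every such subsequence.

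Suppose that it is not. By Proposition 3.1, the range of $V$ contains an interval, while $V(\mathcal K)$ is compact and null. So $V$ takes a value $\lambda$ lying in an open interval $\mathcal I$ disjoint from $V(\mathcal K)$.

Let $y$ minimize $U$ on the closed set $\{V=\lambda\}$. Since $y\notin\mathcal K$, there is a nearby point $y'$ with $U(y')<U(y)$ and $V(y')\in\mathcal I$. By (3.1), $K(y')$ contains a critical point with $V<\lambda$ and a critical point with $V>\lambda$. Being connected, it contains a point with $V=\lambda$. This contradicts the choice of $y$, and proves (iii).

Under (iii), $\mu_\beta$ concentrates on the minimizers of $U$, where $F=\min F$. Since $F$ is bounded and continuous, (i) follows. ∎

### D.2 Proof of (2.3) and of (i) ⇒ (ii)

Assume that (ii) fails. It suffices to prove (2.3), which contradicts (i). Take $G_2,\kappa_2,T,M$ from Proposition 3.3. Fix $\kappa_1\in(\kappa_0,\kappa_2)$ and $\theta\in(\kappa_1/\kappa_2,1)$. Take $G_1$ and its curve from Proposition 3.2. The constants below do not depend on $D$ or $R$, although the threshold for $\beta$ may.

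**Step 1. Residence time in the trap.** Let $Y$ solve $dY=-\Phi(g_t)\,dt+\sqrt{2/\beta}\,dW$. Here $g(t)=\nabla G_2(Y(t))$ for $t\ge0$, and the past of $g$ is continuous and bounded by $A$.

On $[0,T]$, $Y$ is a Lipschitz function of the driving path, uniformly in the initial data. The driving path $\int_0^\cdot u$ produces a motion with action $\frac14\int|u|^2$. Thus Lemma A.4, Proposition 3.3 and (C.5) give, for large $\beta$,
$$E\,e^{\beta\kappa_2\{G_2(Y(T))-G_2(Y(0))\}}\le\tfrac12\quad\text{if }|Y(0)|\ge M,$$
$$E\max_{t\le T}e^{\beta\kappa_2\{G_2(Y(t))-G_2(Y(0))\}}\le e^{C\beta}\quad\text{for every }Y(0).$$
Hence $Z_k=e^{\beta\kappa_2G_2(Y(kT))}$ satisfies $EZ_{k+1}\le\frac12EZ_k+e^{C\beta}$. Apply Markov's inequality on each block of length $T$ and sum. This gives a constant $C_2$ such that, for all $H$ and $n$,
$$P\Bigl(\max_{t\le nT}G_2(Y(t))\ge H\Bigr)\le e^{\beta(C_2-\kappa_2H)}(Z_0+n).\tag{D.1}$$

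**Step 2. The loss.** Take a smooth $\Theta$ with $0\le\Theta'\le1$, $\Theta(u)=u$ for $u\le-1$, and $\Theta(u)=0$ for $u\ge1$. For large $D$, choose $x_*$ on the ramp curve with $|x_*|\le CD$, such that the sets $\{G_1\le D+1\}$ and $\{G_2(\cdot-x_*)\le\theta D+1\}$ are disjoint. Define
$$F(x)=\Theta(G_1(x)-D)+\Theta(G_2(x-x_*)-\theta D).$$
This function has the range, support and derivative bounds stated in the theorem, and $|\nabla F|\le A$.

Fix $0<\lambda\le(1-\theta)/2$, and let $H=\theta D-1$. For large $D$, the sets
$$\mathcal S=\{F\le\min F+\lambda D\}=\{G_1\le\lambda D\},\qquad \mathcal T=\{G_2(\cdot-x_*)<H\}$$
are disjoint. While $X$ is in $\mathcal T$, the process $X-x_*$ solves the equation of Step 1.

**Step 3. Moving from $\mathcal S$ into the trap.** Let $C_3=(C_2+1)/\kappa_2$. Continue any history ending in $\mathcal S$ as follows.

1. Go straight to the start of the ramp curve, in the fixed time $C(\lambda D+1)$ and with speed at most $1$. The action is at most $C(\lambda D+1)$.
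2. Follow the ramp curve until $G_1=D+1$. Proposition 3.2 applies up to level $D-1$, and the rest takes bounded time. The action is at most $\kappa_1D+C$.
3. Continue slowly along the same curve until $G_2(\cdot-x_*)$ first equals $\theta D+1$. Here $\nabla F=0$, so the drift decays exponentially. For a small enough speed, the action is at most $C$.
4. Move towards $x_*$ at unit speed until $G_2(\cdot-x_*)\le H-C_3-2$. The distance is bounded, so the action is at most $C$.

The duration $T_*$ of this path does not depend on the history. The path stays in a ball of radius $CD$, on which we require $R=0$. By Lemma A.3 with $\delta=1$, we have $G_2(X(T_*)-x_*)\le H-C_3$ with probability at least $e^{-\beta(\kappa_1D+C\lambda D+C)}$.

Take $n=\lfloor e^{\beta(\kappa_2H-C_2-1)}\rfloor$. By (D.1), the process then stays in $\mathcal T$ for a further time $nT$ with conditional probability at least $1-2e^{-\beta}\ge\frac12$.

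**Step 4. Using stationarity.** For a stationary solution, consider the events
$$E_k=\bigl\{X(kT_*)\in\mathcal S,\ \text{ and }X(t)\in\mathcal T\text{ for }(k+1)T_*\le t\le(k+1)T_*+nT\bigr\},$$
where $0\le k\le nT/T_*$. They are pairwise disjoint and have the same probability. By Step 3,
$$1\ge\frac{nT}{T_*}\cdot\frac12\,e^{-\beta(\kappa_1D+C\lambda D+C)}\,\mu_\beta(\mathcal S).$$
For large $\beta$, this gives
$$\mu_\beta(\mathcal S)\le\exp\bigl\{-\beta\bigl[(\theta\kappa_2-\kappa_1-C\lambda)D-C\bigr]\bigr\},$$
with $C$ independent of $\lambda$. Since $\theta\kappa_2>\kappa_1$, we obtain (2.3) by choosing $\lambda$ small and then $D$ large. ∎

### D.3 Proofs of Corollary 2.6 and Remark 2.8

For part 1 of the corollary, apply (2.2) to histories with a single nonzero coordinate. This gives $\Phi_i(g_i)=\kappa g_i(0)$ when $g_i(0)\ne0$, and hence always by continuity.

For part 2, the ratio $\langle\Phi(p),p\rangle/|p|^2$ is not constant for Adam or RMSProp. Momentum can be nonzero when $g(0)=0$, which (2.2) excludes, as shown in Appendix B.

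For part 3, the rule $\Phi^\perp$ satisfies (2.2). It satisfies Assumption 2.2 by the argument of Remark 2.3.

Next consider the smooth rule in Remark 2.8. Constant histories would force $\kappa=1$ in (2.2), so histories with $g(0)\mathsf m(g)<0$ show that (ii) fails. With $U=F+R$, we still have $|b|\le C|U'|$ and $bU'\le-|U'|^2$. Appendices B and D.1 use equality in the latter only along solutions of (B.3), and they do not use analyticity.

Along a solution of $\dot x=\chi(x)U'(x)$ with constant past, $U'$ never changes sign. Hence $g(0)\mathsf m(g)\ge0$ and $b=-U'$ there. This path is therefore the solution of (B.3), and equality holds along it. So (iii) and (i) hold.

Finally, the proof of (2.3) uses analyticity only in Lemma C.2, and only at unit vectors with $q(p)=0$. There are no such vectors if $\kappa_0<\underline k$. Let $\mathsf v_i$ be the moving average of $g_i^2$. The rule $\Phi_i=\mathsf m_i/(\varepsilon+\sqrt{\mathsf v_i})$ has fading memory for $r<\min\{c_1,c_2/2\}$, and it is a descent rule. Its constant cycles satisfy $k((1+\rho)p)<k(p)$. Hence $\kappa_0<\underline k$, and (2.3) holds. ∎
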